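\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\trel}{t_{rel}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{The limiting relaxation time of a collapsed Gibbs sampler for crossed random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the limiting relaxation time of the collapsed Gibbs sampler for two crossed random effects with randomly missing cells. Ghosh and Zhong proved that it is bounded for certain polynomially dense designs. We find its exact value there, and the optimal bound for every degree of inhomogeneity. Sparser designs behave differently. If cells are missing completely at random and each level has a sublogarithmic, possibly bounded, expected number of observations, the relaxation time tends to $1+\max(\sigma_1^2,\sigma_2^2)/\sigma_E^2$, whatever that number is. For square designs at logarithmic density, the limit descends to $1$ along an explicit staircase. The main tool is a matrix supermartingale that inserts the observations one at a time.
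\end{abstract}

\section{Introduction}

This paper determines the asymptotic convergence rate of a collapsed Gibbs sampler on unbalanced random designs. Earlier work on such designs asks whether the relaxation time stays bounded. We identify its limit, and show that two separate mechanisms govern it. One is the dependence between the two factors in the missingness pattern. The other is the presence of small groups of rarely observed levels.

\subsection{Crossed random effects models}

We consider the model
\begin{equation}
Y_{ij}=a^{(0)}+a^{(1)}_i+a^{(2)}_j+e_{ij},\qquad 1\le i\le R,\quad 1\le j\le C.
\end{equation}
The intercept has a flat prior. The variables $a^{(1)}_i$, $a^{(2)}_j$, $e_{ij}$ are independent centered Gaussians with fixed, known, positive variances $\sigma_1^2,\sigma_2^2,\sigma_E^2$. In a recommender system, rows are customers and columns are products. We put
\[
v_k=\sigma_k^2/\sigma_E^2,\qquad \lambda_k=1/v_k,\qquad v=\max(v_1,v_2),
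\]
and write $\lambda_-\le\lambda_+$ for the ordered values of $\lambda_1,\lambda_2$.

Gao and Owen \cite{GO} showed that the plain Gibbs sampler slows down as the data grow. Papaspiliopoulos, Roberts and Zanella \cite{PRZ} proposed the collapsed sampler. For balanced levels, they expressed its rate through that of an auxiliary chain. Papaspiliopoulos, Stumpf-F\'etizon and Zanella \cite{PSZ} bounded the latter rate for uniformly random balanced designs, using the spectral gap theorem of \cite{BDH}. Related spectral estimates underlie work on couplings \cite{CPZ} and conjugate gradients \cite{PPZ}.

For unbalanced levels, Ghosh, Hastie and Owen \cite{GHO} analyzed backfitting. The closest work to ours is that of Ghosh and Zhong \cite{GZ}. They take about $S$ observations, with $R=\lceil S^\rho\rceil$, $C=\lceil S^\kappa\rceil$, $\rho+\kappa/2<1$ and $\kappa+\rho/2<1$. They prove that the relaxation time is bounded with high probability in two cases: the observation probabilities differ by a factor of at most $1.52$, or they differ by a bounded factor and the design is almost balanced in expectation. When all the probabilities are equal, their estimates give the limit $1$. We know of no other limit for the relaxation time under independent missingness.

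\subsection{Missingness mechanism}

Let $Z_{ij}=1$ if $Y_{ij}$ is observed and $Z_{ij}=0$ otherwise. The $Z_{ij}$ are independent Bernoulli variables with means $P=(p_{ij})$. We put $n=R+C$ and assume throughout that, for fixed $\Upsilon\ge1$ and $c_0>0$,
\begin{equation}\label{model}
\min(R,C)\to\infty,\qquad S\ge c_0\max(R,C),\qquad \frac{S}{RC}\le p_{ij}\le\frac{\Upsilon S}{RC}.
\end{equation}
The second condition says only that the expected number of observations per level does not vanish. The case $\Upsilon=1$ is called missing completely at random (MCAR).

We view $Z$ as a bipartite graph $\cG$ whose $n$ vertices are the levels. The letters $i$ and $j$ denote a row and a column, and $w,z$ denote vertices of either kind. Let $N_w$ be the degree of $w$ and $d_w=\E N_w$. Let $\lambda_w,v_w$ be the values for the factor to which $w$ belongs.

The matrix $(p_{ij}/\sqrt{d_id_j})$ has largest singular value $1$. We denote its second singular value by $\theta$. This is the maximal correlation between the row and the column of a cell drawn with probability proportional to $p_{ij}$. It vanishes when $p_{ij}=\alpha_i\beta_j$, and Lemma \ref{lem:hopf} gives $\theta\le(\Upsilon-1)/(\Upsilon+1)$.

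\subsection{Collapsed Gibbs sampling}

The sampler of \cite{PRZ} integrates out $a^{(0)}$ and then draws $a^{(1)}$ and $a^{(2)}$ alternately, each given the other. A sweep costs $O(n+\sum_{ij}Z_{ij})$ operations. The relaxation time $\trel$ is the reciprocal of one minus the geometric rate of convergence.

Let $D_1=\diag(N_i+\lambda_1)$ and $D_2=\diag(N_j+\lambda_2)$. Let $\omega^{(1)}$ and $\omega^{(2)}$ be the probability vectors on rows and on columns proportional to $N_w/(N_w+\lambda_w)$. The posterior is proper when $Z\neq0$, which holds with probability tending to one. The following formula rests on \cite[Theorem 1]{RS}.

\begin{proposition}[{\cite[Proposition 2.1]{GZ}}]\label{prop:GZ}
We have $\trel=1/(1-r)$, where $r$ is the spectral radius of the autoregression matrix
\[
M=(I-\omega^{(2)}\bone^\tran)D_2^{-1}Z^\tran(I-\omega^{(1)}\bone^\tran)D_1^{-1}Z .
\]
\end{proposition}

\subsection{Main results}

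All limits of random variables are in probability, and whp means with probability tending to one. We write $a\ll b$ for $a/b\to0$. For integers $k\ge1$, define $\gamma_k\ge0$ and $\gamma_\infty>0$ by
\[
\gamma_k^2=\frac{k-1}{(k-1+\lambda_+)(1+\lambda_-)},\qquad \gamma_\infty^2=\lim_{k\to\infty}\gamma_k^2=\frac{v}{1+v}.
\]
Let $\Pi_d$ denote a Poisson variable with mean $d$. Our first theorem treats homogeneous missingness.

\begin{theorem}\label{Thm1}
Assume \eqref{model} with $\Upsilon=1$.
\begin{enumerate}
\item[(a)] If $S/\min(R,C)\ll\log n$, then $\trel\to1+\max(\sigma_1^2,\sigma_2^2)/\sigma_E^2$.
\item[(b)] Let $R=C$ and $S/(R\log R)\to a\in(0,\infty]$. If $\frac1{k+1}<a<\frac1k$ for an integer $k\ge2$, then $\trel\to1/(1-\gamma_k^2)$. If $a>\frac12$, then $\trel\to1$.
\item[(c)] If $S/C\gg\log C$ and $S/R\to d<\infty$, then
\[
\trel\to\Bigl(1-\E\frac1{1+\lambda_1+\Pi_d}\Bigr)^{-1}.
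\]
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\theta=0$. Apply Proposition \ref{prop:gamma} with Theorem \ref{theo2} for (a), Theorems \ref{theo1} and \ref{theo3} for (b), and Theorem \ref{theo1} for (c).
\end{proof}

Part (a) includes every bounded mean degree, and the limit does not depend on the degree. Part (b) shows how large $n$ must be, relative to the degree, for that limit to be approached. Part (c) describes many customers who each rate a few products. The second theorem allows arbitrary inhomogeneity.

\begin{theorem}\label{Thm2}
Assume \eqref{model}.
\begin{enumerate}
\item[(a)] If $S/C\gg\log C$ and $S/R\to\infty$, then $\trel=\dfrac1{1-\theta^2}+o_P(1)$.
\item[(b)] If $R\asymp C$ and $1\ll S/R\ll\log n$, then
\[
\trel=\max\Bigl\{1+v,\frac1{1-\theta^2}\Bigr\}+o_P(1).
\]
\item[(c)] If $S/\min(R,C)\ll\log n$ and $\theta\to0$, then $\trel\to1+v$.
\end{enumerate}
\end{theorem}
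\begin{proof}
Apply Proposition \ref{prop:gamma} with Theorem \ref{theo1} for (a), Theorems \ref{theo2} and \ref{theo3} for (b), and Theorem \ref{theo2} for (c).
\end{proof}

\begin{corollary}
Assume \eqref{model} with $R=\lceil S^\rho\rceil$ and $C=\lceil S^\kappa\rceil$, where $\rho,\kappa\in(0,1)$ and $\rho+\kappa>1$. Then
\[
\trel\le\frac{(\Upsilon+1)^2}{4\Upsilon}+o_P(1),
\]
and for each $\Upsilon$ this constant is attained.
\end{corollary}
\begin{proof}
Combine Theorem \ref{Thm2}(a) with Lemma \ref{lem:hopf}.
\end{proof}

At $\Upsilon=1.52$ the optimal constant is less than $1.045$, whereas the bound of \cite{GZ} is about $70$. The almost balanced designs of \cite{GZ} are covered after rescaling $S$ and replacing $\Upsilon$ by $\Upsilon^2$, and balance is not needed.

The third theorem holds at every density, and supplies the sharp upper bounds in the sparse cases above. The function
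\[
\psi(t)=\Bigl(1-\frac{v_1}{t-1}\Bigr)\Bigl(1-\frac{v_2}{t-1}\Bigr)\frac{t-1}{t}
\]
increases from $0$ to $1$ on $[1+v,\infty)$. Let $\xi(\theta)$ be the solution of $\psi(\xi)=\theta^2$ in this interval. Since $(t-1-v_1-v_2)/t\le\psi(t)\le(t-1-v)/t$ there, we have
\begin{equation}\label{xi}
\xi(0)=1+v,\qquad \frac{1+v}{1-\theta^2}\le\xi(\theta)\le\frac{1+v_1+v_2}{1-\theta^2}.
\end{equation}

\begin{theorem}\label{Thm3}
Under \eqref{model}, $\trel\le\xi(\theta)+o_P(1)$.
\end{theorem}
\begin{proof}
By symmetry and by passing to subsequences, we may assume that $C\le R$, and that either $S/C>\log^2n$ throughout or $S/C\le\log^2n$ throughout. Use Theorem \ref{theo1} and \eqref{xi} in the first case, and Theorem \ref{theo2} in the second.
\end{proof}

The proofs in \cite{GZ} replace each degree by its mean. This fails in sparse designs, where atypical degrees determine the answer. We study instead a quadratic form closely related to the Bethe Hessian $\diag(N_w)+(s^2-1)I-sA$ of \cite{SKZ}, where $A$ is the adjacency matrix. The link between the Bethe Hessian and regularized Laplacians is due to Dall'Amico, Couillet and Tremblay \cite{DCT}, who also predicted its number of negative eigenvalues for general $s$. Stephan and Zhu \cite{SZ} and Dong and McKenzie \cite{DM} count its negative outliers in block models when $s$ is the square root of the mean degree. In our problem $s$ is dictated by the variances and can be much smaller. Concentration bounds for regularized graphs \cite{LLV} lose constant factors, and so do not identify limits.

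Our argument tracks an inverse matrix while edges are inserted, in the spirit of the barrier method of Batson, Spielman and Srivastava \cite{BSS}. It sets aside a small exceptional set, which we restore by IMS localization \cite{Simon}. A division into a bulk and a nearly acyclic remainder also appears in \cite{LMRW}.

Sect.~\ref{sec2} gives variational formulas for $\trel$. Sect.~\ref{sec3} analyzes three regimes of density, and Sect.~\ref{sec4} lists what remains open. The preparatory results are proved in the appendix.

\section{Relaxation time and autoregression matrix}\label{sec2}

For $u=(x,y)\in\mathbb R^R\times\mathbb R^C$, let $\bar x,\bar y$ be the unweighted means and $|\cdot|$ the Euclidean norm. Define
\begin{align*}
\cA(u)&=2x^\tran Zy,&\Lambda(u)&=\lambda_1|x-\bar x\bone|^2+\lambda_2|y-\bar y\bone|^2,\\
\cD(u)&=\sum_wN_wu_w^2+\Lambda(u),&\cD_0(u)&=\sum_w(N_w+\lambda_w)u_w^2 .
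\end{align*}
We identify quadratic forms with symmetric matrices. Note that $\cD\le\cD_0$, and that $\cD$ is positive definite when $Z\ne0$. Let $\gamma$ be the second largest eigenvalue of $\cD^{-1}\cA$. By the Courant--Fischer theorem, $\gamma\le b$ if and only if $\cA\le b\cD$ on some hyperplane. Finally, put $F=\sum_iF_i$, where
\[
F_i(y)=\min_{c\in\mathbb R}\Bigl\{\sum_jZ_{ij}(y_j-c)^2+\lambda_1c^2\Bigr\}.
\]

\begin{proposition}\label{prop:gamma}
If $Z\ne0$, then $\trel=1/(1-\gamma^2)$. Moreover,
\begin{align}
\gamma&=\max\Bigl\{\frac{\cA(u)}{\cD(u)}:\ u\neq0,\ \sum_wN_wu_w=0\Bigr\},\label{var1}\\
\trel&=\max_{y\text{ nonconstant}}\frac{\min_c\sum_jN_j(y_j-c)^2+\lambda_2|y-\bar y\bone|^2}{F(y)+\lambda_2|y-\bar y\bone|^2}.\label{var2}
\end{align}
\end{proposition}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

For $s>1$ and a pair $e=ij$, put $\Phi_e(u)=x_i^2+y_j^2-2sx_iy_j$. We shall use the identity
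\begin{equation}\label{edges}
\cD-s\cA=\Lambda+\sum_{e\in\cG}\Phi_e .
\end{equation}

\section{Analysis of the autoregression matrix}\label{sec3}

We assume \eqref{model} throughout. The letter $K$ denotes a positive constant that does not depend on $n$ and may change between occurrences. For $y\in\mathbb R^C$, define
\begin{gather*}
m_i(y)=\frac1{d_i}\sum_jp_{ij}y_j,\qquad V_i(y)=\sum_jp_{ij}(y_j-m_i(y))^2,\\
V(y)=\min_c\sum_jd_j(y_j-c)^2,\qquad f_i=\E\frac1{1+\lambda_1+\Pi_{d_i}},\\
\bar F(y)=\sum_i\bigl\{(1-f_i)V_i(y)+\lambda_1f_id_im_i(y)^2\bigr\},\qquad \bar t=\max_{y\ne0}\frac{V(y)}{\bar F(y)}.
\end{gather*}

\begin{theorem}\label{theo1}
If $S/C\gg\log C$, then $\trel=\bar t+o_P(1)$ and $\bar t\le(1+v_1)/(1-\theta^2)$. If also $S/R\to\infty$, then $\bar t=1/(1-\theta^2)+o(1)$. If $\Upsilon=1$, then $\bar t=1/(1-f_1)$.
\end{theorem}

\begin{theorem}\label{theo2}
If $S/\min(R,C)\le\log^2n$, then $\trel\le\xi(\theta)+o_P(1)$. If $S/\min(R,C)\ll\log n$, then also $\gamma\ge\gamma_\infty-o_P(1)$.
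\end{theorem}

\begin{theorem}\label{theo3}
If $R\asymp C$ and $S/R\to\infty$, then
\[
\theta-o_P(1)\le\gamma\le\max\{\theta,\gamma_\infty\}+o_P(1).
\]
Suppose further that $\Upsilon=1$, $R=C$ and $S/(R\log R)\to a\in(0,\infty)$, and let $k\ge1$. Then $\gamma\le\gamma_k+o_P(1)$ if $(k+1)a>1$, and $\gamma\ge\gamma_k$ whp if $ka<1$.
\end{theorem}

These theorems are proved in Sect.~\ref{first}--\ref{third}.

\subsection{Preparatory results}

The five lemmas below are proved in Appendix \ref{app2}. The first is a form of Hopf's inequality \cite{Hopf}.

\begin{lemma}\label{lem:hopf}
We have $\theta\le(\Upsilon-1)/(\Upsilon+1)$. When $\Upsilon S\le RC$, the bound is asymptotically attained.
\end{lemma}

\begin{lemma}\label{lem:coer}
There is a constant $K_0$ such that whp $|u|^2\le K_0\cD(u)$ for all $u$.
\end{lemma}

\begin{lemma}\label{lem:small}
Suppose that $p_{ij}\le\Delta/n$ with $\Delta=\Delta_n\ge1$, and that $\delta=\delta_n>0$ satisfies $\delta\Delta^b\to0$ for every fixed $b$. Fix $\epsilon>0$ and $1<s<1/\gamma_\infty$. Then whp every set $U$ of at most $\delta n$ vertices spans at most $(1+\epsilon)|U|$ edges, and $s\cA(u)\le\cD_0(u)$ for all $u$ supported on such a set.
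\end{lemma}

\begin{lemma}\label{lem:tree}
If $U$ induces a forest whose components have at most $k$ vertices, then $\cA(u)\le\gamma_k\cD_0(u)$ for all $u$ supported on $U$.
\end{lemma}

\begin{lemma}\label{lem:star}
Fix $k\ge2$. Suppose either that $S/\min(R,C)\ll\log n$, or that $\Upsilon=1$, $R=C$ and $S/(R\log R)\to a<1/k$. Then $\gamma\ge\gamma_k$ whp.
\end{lemma}

We also use the matrix Chernoff inequality.

\begin{proposition}[{\cite[Theorem 1.1]{Tropp}}]\label{prop:tropp}
Let $X_i$ be independent random $C\times C$ matrices with $0\preceq X_i\preceq bI$ and $\sum_i\E X_i=I$. For $0<\epsilon<1$,
\[
\mathbb P\Bigl(\Bigl\|\sum_iX_i-I\Bigr\|_2>\epsilon\Bigr)\le2Ce^{-\epsilon^2/(3b)}.
\]
\end{proposition}

\subsection{First regime}\label{first}

\begin{proof}[Proof of Theorem \ref{theo1}]
We compute the mean of $F$, bound it from below, and then show that $F$ concentrates.

\paragraph{Step 1}
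Carrying out the minimization gives
\[
F_i(y)=\frac{\sum_{j<l}Z_{ij}Z_{il}(y_j-y_l)^2+\lambda_1\sum_jZ_{ij}y_j^2}{N_i+\lambda_1}.
\]
Let $N_i^{j}$ and $N_i^{jl}$ be the degree of $i$ with the indicated columns omitted, and let $f_i'=\E(2+\lambda_1+\Pi_{d_i})^{-1}$. We claim that, uniformly in $i,j,l$,
\[
\E\frac1{2+\lambda_1+N_i^{jl}}=(1+o(1))f_i',\qquad \E\frac1{1+\lambda_1+N_i^{j}}=(1+o(1))f_i .
\]
It suffices to treat two cases. If $S/R$ is bounded, then $f_i,f_i'$ are bounded below. By Le Cam's inequality, $N_i^j$ and $N_i^{jl}$ are within total variation distance $O(1/C)$ of $\Pi_{d_i}$, and the claim follows.

Suppose that $S/R\to\infty$. If $X$ is Poisson or a sum of independent Bernoulli variables, with mean $\mu$, then for $b\ge1$
\[
\frac1{b+\mu}\le\E\frac1{b+X}\le\int_0^1\E\,t^X\,dt\le\int_0^1e^{-\mu(1-t)}dt\le\frac1\mu .
\]
So all four quantities in the claim are $(1+o(1))/d_i$.

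We now use the identities $d_if_i'=1-(1+\lambda_1)f_i$,
\[
\sum_{j<l}p_{ij}p_{il}(y_j-y_l)^2=d_iV_i(y),\qquad \sum_jp_{ij}y_j^2=V_i(y)+d_im_i(y)^2 .
\]
They give $\E F(y)=(1+o(1))\bar F(y)$, uniformly in $y$.

\paragraph{Step 2}
The forms $V_i$ and $V$ are unchanged by adding a constant to $y$. If $\sum_jd_jy_j=0$, then
\[
\sum_iV_i(y)=V(y)-\sum_i(Py)_i^2/d_i\ge(1-\theta^2)V(y),
\]
with equality for a second singular vector. Since $f_i\le1/(1+\lambda_1)$, for all $y$ we have
\begin{equation}\label{Fbar}
\frac{1-\theta^2}{1+v_1}V(y)\le\bar F(y)\le\sum_jd_jy_j^2 .
\end{equation}
This gives the bound on $\bar t$. If $S/R\to\infty$, then $\max_if_i\to0$. Hence $\bar F\ge(1-\theta^2-o(1))V$, and the centered singular vector attains this up to $o(1)V$. If $\Upsilon=1$, then all $f_i$ are equal, $m_i(y)=\bar y$ and $\sum_iV_i=V$. The two evaluations of $\bar t$ follow.

\paragraph{Step 3}
Write $y=y_0+c\bone$ with $\sum_jd_jy_{0,j}=0$. By \eqref{Fbar} and Lemma \ref{lem:hopf},
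\[
(S/C)|y_0|^2\le V(y)\le K\bar F(y),\qquad c^2\bar F(\bone)\le2\bar F(y)+2\bar F(y_0)\le K\bar F(y).
\]
Jensen's inequality gives $\bar F(\bone)\ge\lambda_1\sum_id_i/(1+\lambda_1+d_i)\ge R/K$. As $S\le RC$, it follows that
\[
F_i(y)\le2|y_0|^2+2\lambda_1c^2\le K(C/S)\bar F(y).
\]
Apply Proposition \ref{prop:tropp} to $X_i=(\E F)^{-1/2}F_i(\E F)^{-1/2}$, with $b=KC/S\ll1/\log C$. We obtain $F=(1+o_P(1))\bar F$, uniformly in $y$.

The scalar Chernoff bound gives $N_j=(1+o_P(1))d_j$ uniformly in $j$. Also $|y-\bar y\bone|^2\le(C/S)V(y)$. Substitution in \eqref{var2} completes the proof.
\end{proof}

\subsection{Second regime}\label{second}

In this subsection $S/\min(R,C)\le\log^2n$. The notation $\tO(\cdot)$ hides a constant times a power of $\log n$. By \eqref{model},
\[
p_{ij}=\tO(1/n),\qquad d_w=\tO(1),\qquad n/\min(R,C)=\tO(1).
\]
The next proposition is the core of the paper. It bounds $\cA$ away from a small set, with no loss in the constant.

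\begin{proposition}\label{prop:key}
Fix $\epsilon>0$ and $s>1$, and put $h_k=1-(s^2-1)v_k$. Suppose that $h_1,h_2>0$ and $h_1h_2\ge s^2\theta^2$. Then there is a deterministic vector $\ell$ with the following property. Whp there is a set $B$ of at most $n^{9/10}$ vertices such that
\[
\cD(u)-s\cA(u)\ge-4\epsilon|u|^2
\]
for every $u$ that vanishes on $B$ and satisfies $\ell^\tran u=0$.
\end{proposition}

\begin{proof}
We build the form \eqref{edges} one edge at a time and maintain a positive definite matrix $G$ that plays the role of its inverse. Step 1 describes one insertion. Step 2 defines the process, and Step 3 shows that it is a supermartingale. Step 4 shows that few diagonal entries ever become too large, and Step 5 concludes.

\paragraph{Step 1}
Put
\[
\Phi=\begin{pmatrix}1&-s\\-s&1\end{pmatrix},\qquad\Gamma=\begin{pmatrix}v_1&0\\0&v_2\end{pmatrix},\qquad
W=(\Phi^{-1}+\Gamma)^{-1}=c_W\begin{pmatrix}h_2&-s\\-s&h_1\end{pmatrix},
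\]
where $c_W=(s^2-1)/(s^2-h_1h_2)>0$. For a pair $e=ij$, let $W_e$ be $W$ placed in coordinates $(i,j)$ of an $n\times n$ matrix. We claim that if $G\succ0$ and its $2\times2$ block $H$ in these coordinates satisfies $H\preceq\Gamma$, then
\begin{equation}\label{insert}
G'=G-GW_eG\succ0,\qquad (G')^{-1}\preceq G^{-1}+\Phi_e .
\end{equation}

Indeed, $1+1/v_k>s^2$, so $H^{-1}+\Phi\succeq\Gamma^{-1}+\Phi\succ0$. The minimum of $u^\tran G^{-1}u$ subject to $(u_i,u_j)=\alpha$ is $\alpha^\tran H^{-1}\alpha$. Hence $G^{-1}+\Phi_e\succ0$. By the Woodbury formula, its inverse is $G-GW(H)_eG$, where $W(H)=(\Phi^{-1}+H)^{-1}$. The same formula gives
\[
\beta^\tran W(H)\beta=\min_{\alpha\in\mathbb R^2}\bigl\{\alpha^\tran\Phi\alpha+(\alpha-\beta)^\tran H^{-1}(\alpha-\beta)\bigr\}.
\]
Therefore $W(H)\succeq W(\Gamma)=W$. Thus $0\prec(G^{-1}+\Phi_e)^{-1}\preceq G'$, which proves \eqref{insert}.

Next we average $W_e$. Let $S_0=\sum_{ij}p_{ij}$, $X^2=\sum_id_ix_i^2$ and $Y^2=\sum_jd_jy_j^2$, with $X,Y\ge0$. By the definition of $\theta$,
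\[
x^\tran Py\le\theta XY+\frac1{S_0}\Bigl(\sum_id_ix_i\Bigr)\Bigl(\sum_jd_jy_j\Bigr)\le\theta XY+\frac1{4S_0}\Bigl(\sum_wd_wu_w\Bigr)^2 .
\]
By hypothesis, $h_2X^2+h_1Y^2\ge2s\theta XY$. Consequently
\begin{equation}\label{mean}
\sum_ep_eW_e\succeq-\ell\ell^\tran,\qquad\text{where }\ \ell_w=d_w\sqrt{c_Ws/(2S_0)},\quad \ell_w^2=\tO(1/n).
\end{equation}

\paragraph{Step 2}
Put $q_e=-\log(1-p_e)=p_e+\tO(n^{-2})$ and $Q=\sum_eq_e$. Let $e_1,e_2,\dots$ be independent pairs with law $q_e/Q$, and let $T$ be an independent Poisson variable with mean $Q$. The distinct pairs among $e_1,\dots,e_T$ have the law of the edge set of $\cG$, and we construct $\cG$ in this way. Whp $T\le2Q$. We condition on such a value of $T$, and all estimates below are uniform in it.

Set
\[
L=n^{2/3},\qquad\eta=n^{-1/12},\qquad\Xi=(\epsilon I+2\ell\ell^\tran)/Q,\qquad G_0=(\Lambda+\epsilon I)^{-1}.
\]
Then $(G_0)_{ww}=1/(\lambda_w+\epsilon)+o(1)$, which is below $v_w$ by a fixed margin. For large $n$ we maintain
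\begin{equation}\label{inv}
0\prec G_k\preceq LI,\qquad (G_k)_{ww}\le v_w-\eta\quad\text{for all }w.
\end{equation}
For $k=1,\dots,T$, obtain $G_k$ from $G_{k-1}$ as follows.
\begin{enumerate}
\item[(i)] Put $\hat G_k=(G_{k-1}^{-1}+\Xi)^{-1}$. Call a pair $ij$ \emph{good} if $|(\hat G_k)_{ij}|\le\eta$.
\item[(ii)] If $e_k$ is good, put $G_k'=\hat G_k-\hat G_kW_{e_k}\hat G_k$. Otherwise put $G_k'=\hat G_k$ and mark both endpoints of $e_k$.
\item[(iii)] Form $G_k''$ by lowering to $L$ every eigenvalue of $G_k'$ that exceeds $L$.
\item[(iv)] For each $w$ with $(G_k'')_{ww}>v_w-\eta$, mark $w$ and add $2\lambda_w$ to the $(w,w)$ entry of $(G_k'')^{-1}$. Let $G_k$ be the inverse of the result.
\end{enumerate}
Since $\hat G_k\preceq G_{k-1}$, the block of $\hat G_k$ at a good pair is at most $\Gamma$. So \eqref{insert} applies in (ii). We have $G_k\preceq G_k''\preceq G_k'$, and a vertex treated in (iv) has $(G_k)_{ww}\le v_w/2$. Thus \eqref{inv} is preserved. Let $B$ consist of the marked vertices and the endpoints of the pairs that occur more than once among $e_1,\dots,e_T$.

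\paragraph{Step 3}
Write $\E_k$ for expectation given $e_1,\dots,e_{k-1}$. These pairs determine $\hat G_k$. Apply $(I-J)^{-1}\succeq I+J$ to $J=\hat G_k^{1/2}\Xi\hat G_k^{1/2}\prec I$ to obtain
\begin{equation}\label{drift}
\hat G_k\preceq G_{k-1}-\hat G_k\Xi\hat G_k .
\end{equation}
By \eqref{inv}, each row of $\hat G_k$ has squared norm at most $Lv$. So at most $Lv/\eta^2=vn^{5/6}$ of its entries exceed $\eta$ in absolute value. Hence, at each vertex, the pairs that are not good have total $q$-weight $\tO(n^{-1/6})$. With \eqref{mean}, this gives
\[
\sum_{e\text{ good}}q_eW_e\succeq-\ell\ell^\tran-\tO(n^{-1/6})I .
\]
Combining this with \eqref{drift}, we find for large $n$ that
\begin{equation}\label{super}
\E_kG_k'\preceq G_{k-1}-\frac{\epsilon}{2Q}\hat G_k^2 .
\end{equation}

We draw two conclusions. First, take the $(w,w)$ entry and sum over $k$:
\begin{equation}\label{energy}
\frac1Q\,\E\sum_{k\le T}(\hat G_k^2)_{ww}\le\frac{2v}\epsilon .
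\end{equation}
Second, taking traces gives $\E\sum_k\Tr(G_k'-G_k'')\le\Tr G_0\le nv$. For $\mu>L$ we have $1/L-1/\mu\le(\mu-L)/L^2$. So the positive semidefinite matrix
\[
\Omega=\sum_{k\le T}\bigl((G_k'')^{-1}-(G_k')^{-1}\bigr)
\]
has expected trace at most $nv/L^2=vn^{-1/3}$. In particular, $\Omega\preceq\epsilon I$ whp.

\paragraph{Step 4}
Fix $w$, and let $g=g_k$ be row $w$ of $\hat G_k$. Operation (ii) changes the $(w,w)$ entry by
\[
\zeta_k=-\bone\{e_k\text{ good}\}\,g^\tran W_{e_k}g .
\]
Call a vertex $z$ \emph{large} if $|g_z|>\eta$. There are at most $vn^{5/6}$ large vertices. Write $\zeta_k=\zeta_k'+\zeta_k''$, where $\zeta_k'=\zeta_k$ if $e_k$ has no large endpoint and $\zeta_k'=0$ otherwise.

Since $h_1,h_2>0$, completing the square gives $-g^\tran W_{ij}g\le K\min(g_i^2,g_j^2)$. At each vertex, the pairs leading to large vertices have total $q$-weight $\tO(n^{-1/6})$. Hence
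\begin{equation}\label{large}
\E_k(\zeta_k'')_+\le\tO(n^{-1/6})\,|g|^2/Q .
\end{equation}

Let $g^\circ$ be $g$ with its large entries replaced by zero. Then $-Q\,\E_k\zeta_k'$ is the sum of $q_e(g^\circ)^\tran W_eg^\circ$ over the good pairs with no large endpoint. Adding all other pairs changes this sum by at most $\tO(n^{-1/6})|g|^2$ in absolute value. This follows from the two weight bounds above, because $g^\circ$ vanishes at large vertices. By the Cauchy--Schwarz inequality, also $(\ell^\tran(g-g^\circ))^2\le\tO(n^{-1/6})|g|^2$. So \eqref{mean} gives, for large $n$,
\begin{align*}
Q\,\E_k\zeta_k'&\le(\ell^\tran g^\circ)^2+\tO(n^{-1/6})|g|^2\\
&\le2(\ell^\tran g)^2+\epsilon|g|^2=Q\,g^\tran\Xi g .
\end{align*}
By \eqref{drift}, operation (i) lowers the $(w,w)$ entry by at least $g^\tran\Xi g$. Operations (iii) and (iv) do not raise it. Therefore, for every $m\le T$,
\begin{equation}\label{diagonal}
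(G_m')_{ww}\le(G_0)_{ww}+\sum_{k\le m}(\zeta_k'-\E_k\zeta_k')+\sum_{k\le T}(\zeta_k'')_+ .
\end{equation}
The first sum is a martingale in $m$, and
\begin{equation}\label{variance}
\E_k(\zeta_k')^2\le K\eta^2\sum_{ij}\frac{q_{ij}}Q(g_i^2+g_j^2)\le\tO(n^{-1/6})\,|g|^2/Q .
\end{equation}

Now $|g_k|^2=(\hat G_k^2)_{ww}$. By \eqref{energy}, \eqref{large} and \eqref{variance}, the martingale has variance $\tO(n^{-1/6})$, and the last sum in \eqref{diagonal} has mean $\tO(n^{-1/6})$. If $w$ is marked in (iv), one of these two terms must exceed a fixed positive constant at some time. By Doob's and Markov's inequalities, this has probability $\tO(n^{-1/6})$.

\paragraph{Step 5}
The expected number of $k$ for which $e_k$ is not good is $\tO(n^{5/6})$. The expected number of repeated pairs is at most $4\sum_eq_e^2=\tO(1)$. With Step 4, this gives $\E|B|=\tO(n^{5/6})$, so $|B|\le n^{9/10}$ whp.

Following the inverses through (i)--(iv) and using \eqref{insert}, we obtain
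\[
0\prec G_T^{-1}\preceq\Lambda+\epsilon I+T\Xi+\sum_{k:\,e_k\text{ good}}\Phi_{e_k}+\Omega+\Omega',
\]
where $\Omega'$ is diagonal and supported on $B$. An edge that was skipped or repeated has both endpoints in $B$. So if $u$ vanishes on $B$, the sum over $k$ evaluated at $u$ equals $\sum_{e\in\cG}\Phi_e(u)$. If also $\ell^\tran u=0$, then $Tu^\tran\Xi u\le2\epsilon|u|^2$. The proposition now follows from \eqref{edges}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
The lower bound follows from Lemma \ref{lem:star}, since $k$ is arbitrary. For the upper bound, pass to a subsequence on which $\theta$ converges, and fix $t>\lim\xi(\theta)$. Put $s^2=t/(t-1)$. Then $h_k=1-v_k/(t-1)>0$, and $h_1h_2/s^2=\psi(t)>\theta^2$ for large $n$. Also $s<1/\gamma_\infty$. It suffices to prove that $\gamma\le1/s+o_P(1)$.

Fix $\epsilon>0$ and an integer $m$, and take $B,\ell$ from Proposition \ref{prop:key}. Let $U$ be the set of vertices at distance less than $m$ from $B$. Whp all degrees are at most $\log^3n$, so $|U|\le n^{19/20}\ll\min(R,C)$. Define
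\[
\varphi_w=\frac\pi2\min\Bigl\{\frac{\operatorname{dist}(w,B)}m,1\Bigr\},\qquad u_w'=u_w\sin\varphi_w,\qquad u_w''=u_w\cos\varphi_w .
\]
Then $u'$ vanishes on $B$, while $u''$ and $u-u'$ are supported on $U$. Along an edge, $\varphi$ changes by at most $\pi/(2m)$. Hence
\[
\cA(u)-\cA(u')-\cA(u'')=2\sum_{ij\in\cG}x_iy_j\bigl(1-\cos(\varphi_i-\varphi_j)\bigr)\le\frac2{m^2}\cD(u).
\]
We have $\cD_0(u)=\cD_0(u')+\cD_0(u'')$ and $\cD_0(u)-\cD(u)=\lambda_1R\bar x^2+\lambda_2C\bar y^2$. Moreover $\sqrt R\,|\bar x-\bar x'|\le\sqrt{|U|/R}\,|x|$, and likewise for $y$. So, uniformly in $u$,
\[
\cD(u)=\cD(u')+\cD_0(u'')+o(1)|u|^2 .
\]
Apply Proposition \ref{prop:key} to $u'$, and Lemma \ref{lem:small} with $\delta=n^{-1/20}$ to $u''$. By Lemma \ref{lem:coer}, whp
\[
\cD(u)-s\cA(u)\ge-\bigl(5K_0\epsilon+2s/m^2\bigr)\cD(u)\qquad\text{whenever }\ell^\tran u'=0 .
\]
This is a single linear condition on $u$. Hence $s\gamma\le1+5K_0\epsilon+2s/m^2$ whp, with $\epsilon$ and $m$ arbitrary.
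\end{proof}

\subsection{Third regime}\label{third}

Theorem \ref{Thm3} is now proved. We apply it with artificially small variance ratios to control the frequently observed levels.

\begin{lemma}\label{lem:split}
Fix integers $m,b\ge1$ and a constant $\beta\ge0$. Suppose that whp there is a set $B$ with the following properties:
\begin{itemize}
\item $|B|=o(\min(R,C))$;
\item each vertex outside $B$ has degree at least $m^2$ and at most $b$ neighbors in $B$;
\item $\cA\le\beta\cD_0$ on vectors supported on $B$.
\end{itemize}
Then $\gamma\le\max\{\beta,\theta+5/\sqrt m\}+\sqrt b/m+o_P(1)$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{Thm3} and \eqref{xi} to the same graph, with both $\lambda_1$ and $\lambda_2$ replaced by $m$. The corresponding value of $\gamma^2$ is at most $\theta^2+2/m+o_P(1)$. So whp there is a hyperplane on which
\[
\cA(u)\le(\theta+2/\sqrt m)\sum_w(N_w+m)u_w^2 .
\]
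Split $u=u'+u''$, with $u''$ supported on $B$ and $u'$ on its complement. Require $u'$ to lie in this hyperplane. As $m\le N_w/m$ outside $B$,
\[
\cA(u')\le(\theta+5/\sqrt m)\sum_{w\notin B}N_wu_w^2 .
\]
By the Cauchy--Schwarz inequality, the edges leaving $B$ contribute at most
\[
2\Bigl(\sum_{w\in B}N_wu_w^2\Bigr)^{1/2}\Bigl(b\sum_{z\notin B}u_z^2\Bigr)^{1/2}\le\frac{\sqrt b}m\,\cD(u)
\]
to $\cA(u)$. Finally, $|x''|\le|x-\bar x\bone|+\sqrt{|B|/R}\,|x|$, and likewise for $y''$. Hence
\[
\cA(u'')\le\beta\Bigl(\sum_{w\in B}N_wu_w^2+\Lambda(u)+o(1)|u|^2\Bigr).
\]
Add the three bounds and use Lemma \ref{lem:coer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
Put $d=S/R$. We prove the general lower bound, the general upper bound, and the logarithmic case in turn.

\paragraph{Step 1}
We may assume that $\theta$ is bounded away from zero. Let $S_0=\sum_{ij}p_{ij}$. Choose second singular vectors $u=(x,y)$ such that
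\begin{gather*}
\sum_id_ix_i=\sum_jd_jy_j=0,\qquad\sum_id_ix_i^2=\sum_jd_jy_j^2=S_0,\\
(Py)_i=\theta d_ix_i,\qquad(P^\tran x)_j=\theta d_jy_j .
\end{gather*}
Since $p_{ij}/d_i\le\Upsilon/C$ and $|y|^2\le\Upsilon C$, we have $|x_i|\le\Upsilon^{3/2}/\theta$. The same bound holds for $y_j$. By Chebyshev's inequality,
\[
\sum_wN_wu_w=o_P(S),\quad\sum_wN_wu_w^2=2S_0+o_P(S),\quad\cA(u)=2\theta S_0+o_P(S).
\]
Also $\Lambda(u)=O(n)=o(S)$. Subtracting a constant of size $o_P(1)$ from $u$ meets the constraint in \eqref{var1}. This gives $\gamma\ge\theta-o_P(1)$.

\paragraph{Step 2}
Fix $m$, and let $B_0=\{w:N_w<m^2\}$. By the Chernoff bound, $\E|B_0|\le ne^{-2cd}$ for some $c>0$ and all large $n$. So $|B_0|\le ne^{-cd}$ whp. Lemma \ref{lem:small} applies with $\Delta=Kd$ and $\delta=2e^{-cd}$.

As in the core construction of \cite{AK}, enlarge $B_0$ by repeatedly adding a vertex with at least three neighbors in the current set. If $B_0\ne\emptyset$ and $|B_0|$ vertices were added, we would have a set of $2|B_0|$ vertices spanning at least $3|B_0|$ edges. Lemma \ref{lem:small} with $\epsilon=1/4$ excludes this. So the procedure stops at a set $B$ with $|B|\le\delta n$.

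By Lemma \ref{lem:small} again, the hypotheses of Lemma \ref{lem:split} hold with $b=2$ and any $\beta\in(\gamma_\infty,1)$. Let $m\to\infty$ and $\beta\downarrow\gamma_\infty$.

\paragraph{Step 3}
Now let $\Upsilon=1$, $R=C$ and $d\sim a\log n$. The lower bound is Lemma \ref{lem:star}; it is trivial for $k=1$. Suppose that $(k+1)a>1$. Fix $m$ and take $B=\{w:N_w<m^2\}$.

Consider a bounded set of vertices. Each of them has fewer than $m^2$ edges to the rest of the graph with probability $n^{-a+o(1)}$. These events are independent of one another and of the edges inside the set. The expected number of copies in $\cG$ of a fixed tree is $n^{1+o(1)}$, and that of a fixed cycle is at most $n^{o(1)}$. So whp no tree on at most $k+2$ vertices contains $k+1$ vertices of $B$, and no cycle of length at most $k$ lies in $B$.

It follows that $B$ induces a forest whose components have at most $k$ vertices, and that every vertex has at most $k$ neighbors in $B$. Also $\E|B|=n^{1-a+o(1)}$. By Lemma \ref{lem:tree}, we may apply Lemma \ref{lem:split} with $\beta=\gamma_k$, $b=k$ and $\theta=0$. Letting $m\to\infty$ finishes the proof.
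\end{proof}

\section{Conclusions and discussions}\label{sec4}

In the polynomial regime of \cite{GZ}, the relaxation time depends asymptotically only on the maximal correlation $\theta$ of the missingness pattern. Below logarithmic density, isolated stars create a second obstruction, whose size depends only on the variance ratios. Theorems \ref{Thm1}(a) and \ref{Thm2}(b,c) show that, under their hypotheses, nothing else in the design slows the sampler further.

Some cases are not determined here. If the mean degrees are bounded and $\theta$ does not vanish, we prove only that $1+v-o_P(1)\le\trel\le\xi(\theta)+o_P(1)$, and we do not claim that the upper bound is sharp. The staircase is established for square MCAR designs, away from its jumps. All our results concern two factors with known variances.

\appendix
\section{Some proofs}

\subsection{Proof of Proposition \ref{prop:gamma}}\label{app1}

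The blocks of $\cD$ are $\cD_1=D_1-\lambda_1\bone\bone^\tran/R$ and $\cD_2=D_2-\lambda_2\bone\bone^\tran/C$. Put $\nu=\sum_iN_i/(N_i+\lambda_1)$. The Sherman--Morrison formula gives
\[
\cD_1^{-1}=(I-\omega^{(1)}\bone^\tran)D_1^{-1}+\nu^{-1}\bone\bone^\tran D_1^{-1}.
\]
Thus $\cD_1^{-1}Z$ and $(I-\omega^{(1)}\bone^\tran)D_1^{-1}Z$ agree modulo constant vectors. The first maps $\bone$ to $\bone$, and the second maps $\bone$ to $0$. The same holds for the other factor. So the spectrum of $M$ is that of $\cD_2^{-1}Z^\tran\cD_1^{-1}Z$, with one copy of the eigenvalue $1$ replaced by $0$.

The eigenvalues of $\cD^{-1}\cA$ are the singular values of $\cD_1^{-1/2}Z\cD_2^{-1/2}$, their negatives, and possibly zeros. Since $\cA\le\cD$, the largest is $1$, with eigenvector $\bone$. Hence $M$ has spectral radius $\gamma^2$, and Proposition \ref{prop:GZ} gives $\trel=1/(1-\gamma^2)$. As $\bone^\tran\cD u=\sum_wN_wu_w$, we also obtain \eqref{var1}.

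Finally, $1-\gamma^2$ is the second smallest eigenvalue of $\cD_2-Z^\tran\cD_1^{-1}Z$ relative to $\cD_2$. The smallest is $0$, with eigenvector $\bone$. So $1-\gamma^2$ is the minimum, over nonconstant $y$, of the ratio of
\[
y^\tran(\cD_2-Z^\tran\cD_1^{-1}Z)y=\min_x(\cD-\cA)(x,y)=\min_cF(y-c\bone)+\lambda_2|y-\bar y\bone|^2
\]
to $\min_c\cD_2(y-c\bone)$. Every term other than $F$ is invariant under adding constants to $y$, and \eqref{var2} follows. \qed

\subsection{Proofs of the preparatory lemmas}\label{app2}

\begin{proof}[Proof of Lemma \ref{lem:hopf}]
Put $\theta_0=(\Upsilon-1)/(\Upsilon+1)$, and let $\sum_jy_j=0$. The positive and negative parts of $y$ have equal sums. So $\sum_jp_{ij}y_j^+$ and $\sum_jp_{ij}y_j^-$ are within a factor $\Upsilon$ of each other, and
\[
(Py)_i^2\le\theta_0^2\Bigl(\sum_jp_{ij}|y_j|\Bigr)^2\le\theta_0^2d_i\sum_jp_{ij}y_j^2 .
\]
Divide by $d_i$, sum over $i$, and apply the Courant--Fischer theorem.

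For sharpness, split the rows and the columns into halves, as evenly as possible. Take $p_{ij}=\Upsilon S/(RC)$ on the two diagonal blocks and $p_{ij}=S/(RC)$ elsewhere. Testing with the signs of the halves gives $\theta\to\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coer}]
The rows are independent, and each has $N_i\ge1$ with probability at least $1-e^{-c_0}$. So whp at least $cR$ rows are observed, for a constant $c>0$. Summing $\bar x^2\le2x_i^2+2(x_i-\bar x)^2$ over these rows gives
\[
cR\bar x^2\le2\sum_iN_ix_i^2+2|x-\bar x\bone|^2 .
\]
Now use $|x|^2=|x-\bar x\bone|^2+R\bar x^2$, and argue in the same way for the columns.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Decreasing $\epsilon$, we may assume that $(1+\epsilon)(s^2-1)\le\lambda_-$. For $k\le\delta n$ and large $n$, a given $k$-set spans at least $(1+\epsilon)k$ edges with probability at most $(ek\Delta/n)^{(1+\epsilon)k}$. There are at most $(en/k)^k$ such sets. So the first assertion fails with probability at most
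\[
\sum_{k\ge1}\bigl(e^{2+\epsilon}\Delta^{1+\epsilon}\delta^\epsilon\bigr)^k\to0 .
\]

Suppose that it holds, and let $u$ be supported on $U$, with $|U|\le\delta n$. Every subset of $U$ satisfies the same edge bound. By the max-flow min-cut theorem, each edge inside $U$ can split a unit weight between its endpoints so that no vertex receives more than $1+\epsilon$. For either endpoint $w$ of an edge $e=wz$,
\[
\Phi_e(u)=(u_z-su_w)^2-(s^2-1)u_w^2\ge-(s^2-1)u_w^2 .
\]
Edges not contained in $U$ have $\Phi_e(u)\ge0$. Averaging with the weights, we obtain
\[
\sum_wN_wu_w^2-s\cA(u)=\sum_{e\in\cG}\Phi_e(u)\ge-(1+\epsilon)(s^2-1)|u|^2\ge-\lambda_-|u|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
It suffices to treat one tree with at least one edge, so that $k\ge2$. We may use its internal degrees, since further edges only increase $\cD_0$.

Suppose first that $\lambda_1=\lambda_2=\lambda$. Put $\tau=\lambda/(k-1)$ and $s^2=\gamma_k^{-2}=(1+\lambda)(1+\tau)$, and root the tree. Let $w$ have parent $z$ and a subtree with $b$ vertices. We claim that the terms of $\sum_e\Phi_e(u)+\lambda|u|^2$ involving this subtree sum to at least $-b\tau u_z^2$. By induction they sum to at least
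\[
u_z^2-2su_zu_w+\bigl(1+\lambda-(b-1)\tau\bigr)u_w^2\ge\Bigl(1-\frac{s^2}{1+\lambda-(b-1)\tau}\Bigr)u_z^2 .
\]
The claim follows because $b\le k-1$ and
\[
(1+b\tau)\bigl(1+\lambda-(b-1)\tau\bigr)-s^2=(b-1)\tau(\lambda-b\tau)\ge0 .
\]
The coefficient left at the root is at least $\lambda-(k-1)\tau=0$. Hence $s\cA\le\cD_0$.

In general, the best constant is the norm of $D_1^{-1/2}ZD_2^{-1/2}$ on the tree. For $N\ge1$ we have $(N+\lambda_-)/(1+\lambda_-)\ge(N+\lambda_+)/(1+\lambda_+)$. So each entry of this nonnegative matrix is at most $\sqrt{(1+\lambda_+)/(1+\lambda_-)}$ times its value for $\lambda_1=\lambda_2=\lambda_+$. Multiplying the bound already proved by this factor gives $\gamma_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:star}]
By symmetry, assume that $\lambda_1=\lambda_-$. Let $X$ count the components of $\cG$ that consist of one column joined to $k-1$ rows. Since $\max p_{ij}\to0$,
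\[
\E X\ge K^{-1}C\,(S/C)^{k-1}\exp\bigl\{-(1+o(1))\Upsilon\bigl(S/C+(k-1)S/R\bigr)\bigr\}.
\]
The right side is $n^{1-o(1)}$ in the first case and $n^{1-ka+o(1)}$ in the second. Two distinct overlapping stars cannot both be components. For two disjoint stars, the joint probability is at most $(1-\max p_{ij})^{-k^2}$ times the product of the probabilities. Hence $\operatorname{Var}X\le\E X+o((\E X)^2)$, and $X\ge2$ whp.

On such a star, $D_1^{-1/2}ZD_2^{-1/2}$ has norm $\gamma_k$. So some nonzero vector supported on it satisfies $\cA=\gamma_k\cD_0$. Let $u$ equal this vector on one star and its negative on another. Then $\sum_wN_wu_w=0$ and $\cA(u)=\gamma_k\cD_0(u)\ge\gamma_k\cD(u)$. The lemma follows from \eqref{var1}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK}
{\sc Alon, N., and Kahale, N.} A spectral technique for coloring random 3-colorable graphs. {\em SIAM Journal on Computing 26} (1997), 1733--1748.

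\bibitem{BSS}
{\sc Batson, J., Spielman, D.~A., and Srivastava, N.} Twice-Ramanujan sparsifiers. {\em SIAM Journal on Computing 41} (2012), 1704--1721.

\bibitem{BDH}
{\sc Brito, G., Dumitriu, I., and Harris, K.~D.} Spectral gap in random bipartite biregular graphs and applications. {\em Combinatorics, Probability and Computing 31} (2022), 229--267.

\bibitem{CPZ}
{\sc Ceriani, P.~M., Pandolfi, A., and Zanella, G.} Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. {\em arXiv:2410.08939} (2024).

\bibitem{DCT}
{\sc Dall'Amico, L., Couillet, R., and Tremblay, N.} A unified framework for spectral clustering in sparse graphs. {\em Journal of Machine Learning Research 22}, 217 (2021), 1--56.

\bibitem{DM}
{\sc Dong, D., and McKenzie, T.} The Bethe-Hessian down to the percolation threshold. {\em arXiv:2608.16672} (2026).

\bibitem{GO}
{\sc Gao, K., and Owen, A.} Efficient moment calculations for variance components in large unbalanced crossed random effects models. {\em Electronic Journal of Statistics 11} (2017), 1235--1296.

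\bibitem{GHO}
{\sc Ghosh, S., Hastie, T., and Owen, A.~B.} Backfitting for large scale crossed random effects regressions. {\em Annals of Statistics 50} (2022), 560--583.

\bibitem{GZ}
{\sc Ghosh, S., and Zhong, C.} Convergence rate of a collapsed Gibbs sampler for crossed random effects models. {\em arXiv:2109.02849} (2021).

\bibitem{Hopf}
{\sc Hopf, E.} An inequality for positive linear integral operators. {\em Journal of Mathematics and Mechanics 12} (1963), 683--692.

\bibitem{LLV}
{\sc Le, C.~M., Levina, E., and Vershynin, R.} Concentration and regularization of random graphs. {\em Random Structures \& Algorithms 51} (2017), 538--561.

\bibitem{LMRW}
{\sc Liu, K., Mohanty, S., Rajaraman, A., and Wu, D.~X.} Fast mixing in sparse random Ising models. {\em arXiv:2405.06616} (2024).

\bibitem{PPZ}
{\sc Pandolfi, A., Papaspiliopoulos, O., and Zanella, G.} Conjugate gradient methods for high-dimensional GLMMs. {\em arXiv:2411.04729} (2024).

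\bibitem{PRZ}
{\sc Papaspiliopoulos, O., Roberts, G.~O., and Zanella, G.} Scalable inference for crossed random effects models. {\em Biometrika 107} (2020), 25--40.

\bibitem{PSZ}
{\sc Papaspiliopoulos, O., Stumpf-F\'etizon, T., and Zanella, G.} Scalable Bayesian computation for crossed and nested hierarchical models. {\em Electronic Journal of Statistics 17} (2023), 3575--3612.

\bibitem{RS}
{\sc Roberts, G.~O., and Sahu, S.~K.} Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. {\em Journal of the Royal Statistical Society, Series B 59} (1997), 291--317.

\bibitem{SKZ}
{\sc Saade, A., Krzakala, F., and Zdeborov\'a, L.} Spectral clustering of graphs with the Bethe Hessian. {\em Advances in Neural Information Processing Systems 27} (2014), 406--414.

\bibitem{Simon}
{\sc Simon, B.} Semiclassical analysis of low lying eigenvalues, I. {\em Annales de l'Institut Henri Poincar\'e A 38} (1983), 295--308.

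\bibitem{SZ}
{\sc Stephan, L., and Zhu, Y.} Community detection with the Bethe-Hessian. {\em Conference on Learning Theory} (2025), arXiv:2411.02835.

\bibitem{Tropp}
{\sc Tropp, J.~A.} User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics 12} (2012), 389--434.

\end{thebibliography}

\end{document}
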